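\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Bg}{B_\gamma}

\title{A Pigeonhole Proof of the Rate-cost Converse in Scalar
$H_\infty$ Control with Initial State Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noiseless linear plant starts at an unknown state whose norm lies
between two positive constants and is controlled over a finite-rate
channel. For scalar plants and sufficiently demanding $H_\infty$ costs,
Malik, Kostina and Hassibi bounded the required data rate from below by
a covering argument. We prove the same bound, under the same hypotheses,
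from the pigeonhole principle and one triangle inequality. Among finitely
many explicit initial states, two must receive the same first control,
and no control is good enough for both. We also shorten the proof of
their achievability theorem for real-diagonalizable plants.
\end{abstract}

\section{Introduction}

\subsection{Literature Context}
A controller that learns the state through a digital link must give the
same input to many different states. Data-rate theorems determine when
stabilization is nevertheless possible \cite{wong,tatikonda,nair}.
Rate-cost trade-offs ask how many bits are needed to reach a given cost;
the stochastic linear quadratic case is treated in \cite{kostina}.

Worst-case quadratic objectives lead to logarithmic quantizers
\cite{elia2000,elia2001,fu}, and the logarithmic scale is known to
minimize the maximal relative error \cite{portugal}. The closest work to
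ours is that of Malik, Kostina and Hassibi \cite{mkh}, who studied
finite-rate $H_\infty$ control when only the initial state is uncertain.
Their main result is a lower bound on the rate for scalar plants. They
observe that the first control must approximate the optimal one with
small relative error. They then determine the region of states that one
control value can serve, compute its measure under $dx/|x|$, and bound
the number of regions needed to cover the initial states of each sign.
A compactness argument makes the inequality strict. They also construct
a scheme that meets the bound at high rate.

Bounding a covering number by exhibiting a separated set is a classical
device \cite{kolmogorov}. It gives bit-rate converses for state
estimation in \cite{liberzon} and \cite[Th.~III.3]{kawan}, and it is the
device used here.

\subsection{Contributions}
Theorems~\ref{th:main} and~\ref{th:ach} are due to \cite{mkh}; our
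contribution is their simpler proofs. For the converse, we keep the
time-zero observation of \cite{mkh}, which we derive from the definitions,
and replace everything that follows it by a comparison of two initial
states. The admissible regions, the logarithmic measure, the compactness
step and the two separate counts are no longer needed. The same
comparison gives a necessary condition for vector plants.

For achievability, a single quadratic inequality replaces the minimax
analysis of the time-zero quantizer. We read the later symbols as digits
of the initial state, a viewpoint familiar from \cite{nair}, which removes
the induction showing that the quantizers never overload. No result of
\cite{mkh} is used in either proof.

\subsection{Paper Organization}
Section~\ref{sec:prelim} states the problem and derives the cost
identity. Section~\ref{sec:converse} proves the main theorem.
Section~\ref{sec:ach} and the Appendix treat achievability and are not
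needed for the converse.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
A star denotes transposition, and $\norm{\cdot}$ is the Euclidean norm or
the matrix norm it induces. For $S\succeq0$, put
$\norm{x}_S\defeq(x^*Sx)^{1/2}$. Logarithms without a subscript are
natural.

\subsection{Dynamical System}
The plant is
\begin{align}
  x_{t+1}=Ax_t+B_uu_t,
\end{align}
with $x_t\in\R^d$, $u_t\in\R^{d_u}$ and $(A,B_u)$ stabilizable. Its
initial state lies in
\begin{align}
  \Omega_0\defeq\{x\in\R^d:\alpha\le\norm{x}\le\beta\},
  \qquad 0<\alpha<\beta.
\end{align}
We write $T\defeq\log(\beta/\alpha)$.

\subsection{Communication Channel}
At time $t\ge0$, the observer sends a symbol
$\sigma_t=f_t(x_0,\dots,x_t)$ from an alphabet of finite size $L$, and the
controller applies $u_t=g_t(\sigma_0,\dots,\sigma_t)$. The maps
$\{f_t,g_t\}$ are arbitrary. They form a \emph{strategy} of rate
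$R=\log_2L$.

\subsection{$H_\infty$ Control Objective}
Given weights $\Pi_0,Q,W\succ0$ and $P_f\succeq0$, let
\begin{align}
  J_N^{P_f}(x_0)\defeq\norm{x_{N+1}}_{P_f}^2
  +\sum_{t=0}^N\left(\norm{x_t}_W^2+\norm{u_t}_Q^2\right).
\end{align}

\begin{problem}\label{prob}
For a given $\gamma>0$, find a strategy with
\begin{align}
  \limsup_{N\to\infty}\ \sup_{x_0\in\Omega_0}
  \frac{J_N^{P_f}(x_0)}{x_0^*\Pi_0^{-1}x_0}<\gamma^2.
  \label{eq:prob}
\end{align}
\end{problem}

Such a strategy is called \emph{valid}. Let $P\succeq0$ be the stabilizing
solution of the Riccati equation
\begin{gather}
  P=A^*PA+W-K^*R_eK,\label{eq:riccati}\\
  R_e\defeq Q+B_u^*PB_u,\qquad K\defeq R_e^{-1}B_u^*PA,\nonumber
\end{gather}
so that $A-B_uK$ has spectral radius below one. Put
\begin{align}
  M\defeq K^*R_eK,\qquad H_\gamma\defeq\gamma^2\Pi_0^{-1}-P.
\end{align}
Expanding both sides and using \eqref{eq:riccati} verifies the standard
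completion of squares \cite{hassibi}
\begin{align*}
  \norm{x}_W^2+\norm{u}_Q^2+\norm{Ax+B_uu}_P^2
  =\norm{x}_P^2+\norm{u+Kx}_{R_e}^2.
\end{align*}
Along a trajectory, this telescopes to
\begin{align}
  J_N^{P}(x_0)=\norm{x_0}_P^2+\sum_{t=0}^N\norm{u_t+Kx_t}_{R_e}^2.
  \label{eq:identity}
\end{align}
Under a valid strategy $\sum_t\norm{x_t}_W^2$ is finite, so $x_t\to0$ and
$J_N^P(x_0)-J_N^{P_f}(x_0)\to0$. Hence \eqref{eq:prob} and
\eqref{eq:identity} give
\begin{align}
  \sum_{t=0}^\infty\norm{u_t+Kx_t}_{R_e}^2<x_0^*H_\gamma x_0,
  \qquad x_0\in\Omega_0.
  \label{eq:budget}
\end{align}

\begin{definition}
The rate-cost function $R(\gamma)$ is $\log_2L$ for the least integer $L$
that admits a valid strategy, and $+\infty$ if there is none.
\end{definition}

\section{Converse}\label{sec:converse}

The idea is to test a strategy on more initial states than it has
symbols. Since \eqref{eq:budget} limits the error relative to $|x_0|$, we
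space the test states geometrically.

\begin{theorem}[{\cite[Th.~III.1]{mkh}}]\label{th:main}
Let $d=d_u=1$, $0<\alpha<\beta$ and $K\ne0$, and put
\begin{align}
  \Bg\defeq\frac{\gamma^2\Pi_0^{-1}-P}{K^2R_e}.
\end{align}
Whenever $0<\Bg<1$,
\begin{align}
  R(\gamma)>\log_2\left(
  \frac{\log(\beta/\alpha)}{\tanh^{-1}\sqrt{\Bg}}\right).
  \label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
Take a valid strategy with $L$ symbols. The states
\begin{align}
  \pm\alpha e^{2kT/L},\qquad k=0,1,\dots,\lfloor L/2\rfloor,
  \label{eq:test}
\end{align}
lie in $\Omega_0$, and there are more than $L$ of them. So two of them,
$x\ne y$, produce the same first symbol and receive the same control
$u_0$. The $t=0$ term of \eqref{eq:budget}, applied to each, gives
\begin{align*}
  |x-y|\le\left|x+\frac{u_0}{K}\right|+\left|y+\frac{u_0}{K}\right|
  <\sqrt{\Bg}\,(|x|+|y|).
\end{align*}
The ratio $|x-y|/(|x|+|y|)$ equals $1$ if the signs differ, and equals
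$\tanh(|j-k|T/L)$ if the signs agree and the indices are $j\ne k$. Thus
\begin{align}
  \tanh(T/L)<\sqrt{\Bg},
  \label{eq:tanh}
\end{align}
and solving for $L$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Integer form]
The proof in \cite{mkh} passes through the slightly sharper count
\begin{align*}
  L\ge2\left\lfloor\frac{T}{2\tanh^{-1}\sqrt{\Bg}}\right\rfloor+2.
\end{align*}
For even $L$ this is equivalent to \eqref{eq:tanh}. For odd $L\ge3$, use
$L-1$ in place of $L$ in \eqref{eq:test}. There are still $L+1$ test
states, so \eqref{eq:tanh} holds for the even number $L-1$. The case $L=1$
cannot occur, because the pair $\pm\alpha$ would force $\Bg>1$.
\end{remark}

\begin{remark}[Vector plants and later symbols]
For any $d$, $d_u$ and $n\ge1$, a valid strategy with $L$ symbols can
exist only if
\begin{align}
  H_\gamma\succ\tanh^2(T/L^n)\sum_{t=0}^{n-1}(A^t)^*MA^t.
  \label{eq:vector}
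\end{align}
To see this, replace $L$ by $L^n$ in \eqref{eq:test} and multiply the test
states by an arbitrary unit vector $v$. Two of them, $xv$ and $yv$, share
their first $n$ symbols and controls, so their trajectories differ by
$(x-y)A^tv$ for $t<n$. By \eqref{eq:budget} and the triangle inequality
for the two sequences $(R_e^{1/2}(u_t+Kx_t))_{t<n}$,
\begin{align*}
  |x-y|\Big(\sum_{t<n}\norm{A^tv}_M^2\Big)^{1/2}
  <(|x|+|y|)\,(v^*H_\gamma v)^{1/2}.
\end{align*}
As before, $|x-y|\ge\tanh(T/L^n)(|x|+|y|)$, which proves
\eqref{eq:vector}.
\end{remark}

\section{Achievability}\label{sec:ach}

We now turn to the scheme of \cite{mkh}. As in that paper, assume that
$\Phi_AA\Phi_A^{-1}=D\defeq\operatorname{diag}(\lambda_1,\dots,\lambda_d)$
for a real matrix $\Phi_A$ whose rows have unit norm.

\begin{definition}[Time-zero quantizer]\label{def:polar}
Let $0\le\Theta<\pi/2$, and choose $N_a$ unit vectors such that every
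direction is within angle $\Theta$ of one of them. For $d=1$, take
$\pm1$ and $\Theta=0$. Choose an integer $N_r\ge1$, set
$\rho_i\defeq\alpha e^{iT/N_r}$ for $0\le i\le N_r$, and define
$\delta_0\in(0,1)$ by
\begin{align}
  \delta_0^2\defeq\sin^2\Theta
  +\tanh^2\left(\frac{T}{2N_r}\right)\cos^2\Theta.
  \label{eq:delta}
\end{align}
The first symbol names an interval $[a,b]=[\rho_{i-1},\rho_i]$ containing
$\norm{x_0}$ and a chosen vector $v$ within angle $\Theta$ of $x_0$. From
it the controller computes
\begin{align}
  c\defeq\frac{a+b}{2\cos\Theta}\,v,\quad
  r\defeq\delta_0\norm{c},\quad
  \widehat x_0\defeq\sqrt{(1-\delta_0^2)ab}\;v.
\end{align}
\end{definition}

The Appendix shows that $\norm{x_0-c}\le r$. Consequently,
$z\defeq\Phi_A(x_0-c)$ lies in the box $[-r,r]^d$.

\begin{definition}[Refinement]\label{def:refine}
Fix positive integers $L_1,\dots,L_d$ and start from $[-r,r]^d$. At each
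$t\ge1$, cut side $i$ of the current box into $L_i$ equal parts, for every
$i$. The symbol names a sub-box containing $z$, with ties broken in any
way, and this becomes the current box. With $z_t$ its center, set
\begin{align}
  \widehat x_t\defeq A^t(c+\Phi_A^{-1}z_t)
  +\sum_{k=0}^{t-1}A^{t-1-k}B_uu_k.
  \label{eq:estimate}
\end{align}
\end{definition}

These are the primitive quantizers of \cite{tatikonda}, as used in
\cite{mkh}, written in terms of the initial state. The plant dynamics
carry our boxes and centers to their cells and reconstruction points at
time $t$.

\begin{theorem}[{\cite[Th.~IV.3]{mkh}}]\label{th:ach}
Let $A$ be real-diagonalizable as above, and let $N_rN_a\le L$,
$\prod_iL_i\le L$ and $\theta\defeq\max_i|\lambda_i|/L_i<1$. If
\begin{align}
  \kappa\defeq\delta_0^2\norm{M}\left[1+
  \frac{d\norm{\Phi_A^{-1}}^2\theta^2}{(1-\delta_0)^2(1-\theta^2)}\right]
  <\lambda_{\min}(H_\gamma),
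  \label{eq:ach}
\end{align}
then Definitions~\ref{def:polar} and~\ref{def:refine}, with
$u_t=-K\widehat x_t$, solve Problem~\ref{prob} with $L$ symbols for every
$P_f\succeq0$. For $P_f=P$, the supremum in \eqref{eq:prob} is below
$\gamma^2$ for every $N$.
\end{theorem}

The proof, given in the Appendix, bounds the time-zero error by one
quadratic inequality and the later errors by a geometric series.

\begin{remark}[Scalar specialization]
Let $d=d_u=1$ and $K\ne0$. For even $L>|A|$, take $N_r=L/2$ and $L_1=L$.
Then \eqref{eq:ach} reads
\begin{align*}
  \tanh^2(T/L)\left(1+O(L^{-2})\right)<\Bg,
\end{align*}
which differs from the square of \eqref{eq:tanh} only by the second
factor. For fixed $\varepsilon>0$ and small enough $\Bg$, it holds for the
least even $L\ge(1+\varepsilon)T/\sqrt{\Bg}$. We therefore recover the
conclusion of \cite{mkh} that, for a fixed system,
\begin{align}
  R(\gamma)=\log_2\frac{T}{\sqrt{\Bg}}+o(1),\qquad \Bg\downarrow0.
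\end{align}
The test states \eqref{eq:test} are exactly the cell boundaries
$\pm\rho_i$ of this quantizer.
\end{remark}

\section{Conclusion}
The scalar converse of \cite{mkh} is witnessed by at most $L+2$ initial
states, which depend only on $\alpha$, $\beta$ and $L$. Placing such states
on a line gives the necessary condition \eqref{eq:vector} in any dimension.
That condition does not account for angular uncertainty, and we do not
claim that it is tight for $d>1$. As in \cite{mkh}, the plant, the
observations and the channel are noiseless throughout.

\appendices
\section{Proof of Theorem~\ref{th:ach}}

\begin{proof}
Write $e_t\defeq x_t-\widehat x_t$. Since $b/a=e^{T/N_r}$,
\eqref{eq:delta} gives $1-\delta_0^2=4ab\cos^2\Theta/(a+b)^2$. Hence
\begin{align*}
  (1-\delta_0^2)\norm{c}^2=ab,\qquad \widehat x_0=(1-\delta_0^2)c.
\end{align*}
The choice of $v$ gives $2x_0^*c\ge(a+b)\norm{x_0}$, so
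\begin{align*}
  G\defeq\norm{x_0}^2-2x_0^*c+ab
  \le(\norm{x_0}-a)(\norm{x_0}-b)\le0.
\end{align*}
Expanding the squares shows that
\begin{align*}
  \norm{x_0-c}^2-r^2&=G,\\
  \norm{e_0}^2-\delta_0^2\norm{x_0}^2&=(1-\delta_0^2)G.
\end{align*}
Thus $\norm{x_0-c}\le r$, as Definition~\ref{def:refine} requires, and
$r=\delta_0\norm{c}\le\delta_0(\norm{x_0}+r)$. We conclude that
\begin{align}
  \norm{e_0}\le\delta_0\norm{x_0},\qquad
  r\le\frac{\delta_0}{1-\delta_0}\norm{x_0}.
  \label{eq:e0}
\end{align}

For $t\ge1$, coordinate $i$ of $z-z_t$ has magnitude at most $rL_i^{-t}$,
and \eqref{eq:estimate} gives $e_t=\Phi_A^{-1}D^t(z-z_t)$. Therefore
\begin{align}
  \norm{e_t}\le\sqrt d\,\norm{\Phi_A^{-1}}\,\theta^tr.
  \label{eq:et}
\end{align}
By \eqref{eq:e0} and \eqref{eq:et},
$\sum_{t\ge0}\norm{e_t}_M^2\le\kappa\norm{x_0}^2$. Put
$\eta\defeq\lambda_{\min}(H_\gamma)-\kappa>0$. Since $u_t+Kx_t=Ke_t$,
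identity \eqref{eq:identity} yields, for every $N$ and $x_0\in\Omega_0$,
\begin{align*}
  J_N^P(x_0)&\le\gamma^2x_0^*\Pi_0^{-1}x_0-\eta\norm{x_0}^2\\
  &\le\left(\gamma^2-\eta\lambda_{\min}(\Pi_0)\right)x_0^*\Pi_0^{-1}x_0.
\end{align*}
This proves the theorem for $P_f=P$.

Finally, $x_{t+1}=Fx_t+B_uKe_t$ with $F\defeq A-B_uK$. Choose $\mu<1$
larger than both $\theta$ and the spectral radius of $F$. Then
$\norm{F^t}$ and $\norm{e_t}$ are $O(\mu^t)$, so $\norm{x_t}=O(t\mu^t)$,
uniformly on $\Omega_0$. Hence $J_N^{P_f}-J_N^P\to0$ uniformly on
$\Omega_0$, where $x_0^*\Pi_0^{-1}x_0$ is bounded away from zero. The left
side of \eqref{eq:prob} is therefore the same for every $P_f\succeq0$.
\end{proof}

\end{document}
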